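\documentclass{article}
\usepackage{amsmath,amssymb,bbm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newcommand{\eproof}{\hfill\rule{2.2mm}{3.0mm}\medskip}
\newcommand{\Proof}{\noindent{\bf Proof.~~}}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbbm 1}
\newcommand{\vn}{\mathbf n}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\arsinh}{arsinh}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{definition}{Definition}[section]

\title{The Exact Limits of Self-Duality in Neural Collapse\\ under Imbalanced Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
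\maketitle

\begin{abstract}
Self-duality is the part of neural collapse which says that each classifier vector is parallel to its class mean. For imbalanced data and the $L$-extended unconstrained feature model with a bias, Liu proved that alignment holds after the classes are mixed by singular vectors of the label matrix. We determine how much of it holds class by class.

Our results are: (1) At a full-rank global minimizer on imbalanced data with $K\ge3$ classes, at most one class is exactly aligned. (2) For $L=1$ and vanishing weight decay, the worst angle over all datasets is $\arccos\sqrt{2\sqrt2-2}\approx24.47^\circ$. We also find the exact worst angle for each $K$ and each weight decay up to the point where it reaches $90^\circ$. (3) The constant $24.47^\circ$ also governs the cross-entropy loss with an unpenalized bias. (4) For $L\ge2$, the worst angle over all class sizes, weight decays and full-rank minimizers is exactly $\arctan\sinh\bigl(\frac1{L+1}\arsinh\sqrt{1-2/K}\bigr)$. (5) At every global minimizer, the $k$-th largest class satisfies $\|w_k\|\|\bar h_k\|-\langle w_k,\bar h_k\rangle\le\frac12k^{-L/(L+1)}$, with optimal exponent and constant.
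\end{abstract}

\section{Introduction}
Deep classifiers are standard tools in vision, speech and language, but few general laws are known for the representations they learn. One such law was observed by Papyan, Han and Donoho \cite{PHD20} late in training on balanced data. It is called Neural Collapse (NC) and has four parts:
\begin{itemize}
\item {\bf Variability collapse:} all samples of a class receive the same feature.
\item {\bf Simplex geometry:} the centered class means are the vertices of a regular simplex.
\item {\bf Self-duality:} each classifier vector points along the centered mean of its class.
\item {\bf Nearest-center decisions:} the network predicts the class with the closest mean.
\end{itemize}

Real label distributions are seldom balanced. Rare diseases, fraudulent payments and uncommon words all give classes far smaller than the others. In the usual models, imbalance preserves the first property and destroys the second. This paper is about the third.

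For the mean squared error (MSE) without a bias, Dang et al.\ \cite{Dang23} showed that each classifier vector stays parallel to its class mean. Liu \cite{Liu24} solved the model with a bias and $L$ linear layers and found alignment of another kind. Let $W$ be the product of the layers, $\bar H$ the class-mean matrix, $\vn$ the vector of the $K$ class sizes, $N$ their sum and $D=\diag(\sqrt\vn)$. If $\hat U,\hat V$ are singular vector matrices of $\hat Y=(I_K-\vn\one^\top/N)D$, then the rows of $\hat U^\top W$ align with the columns of $\bar HD\hat V$. These are two different mixtures of the classes. The theorem therefore leaves open the angle between the classifier vector of one class and the mean of that class.

In this paper, we determine how far Liu's theorem can be improved in this direction. Our findings are the following. (1) Exact class-wise alignment fails at full rank on every imbalanced dataset with $K\ge3$. (2) For one layer and vanishing weight decay, no imbalance produces an angle of $24.5^\circ$ or more. We give the exact worst case as a function of $K$ and the weight decay. (3) The limiting constant is the same for cross-entropy with an unpenalized bias, although the angle can approach $90^\circ$ without one. (4) For $L\ge2$, weight decay does not increase the worst angle at full rank, and that angle is of order $1/L$. (5) Misalignment decays along the sorted list of classes at an optimal rate that does not depend on $K$. All the matching examples have at most three distinct class sizes.

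Section \ref{sec:related} discusses earlier work and Section \ref{sec:setup} fixes the model. The theorems are stated in Section \ref{sec:theory} and evaluated in Section \ref{sec:num}. Section \ref{sec:concl} concludes, and the appendices contain the proofs.

\section{Related Works}\label{sec:related}
Most theory of NC treats the last-layer features as free variables, following Mixon et al.\ \cite{MPP20} and Fang et al.\ \cite{Fang21}. This is the Unconstrained Feature Model (UFM). On balanced data its global minimizers are self-dual for both cross-entropy \cite{Zhu21} and MSE \cite{TB22,Zhou22}. Massion et al.\ \cite{MMM26} recently showed that, for balanced data with other label encodings, self-duality can fail but always holds up to an orthogonal transformation.

For imbalanced data and cross-entropy, Fang et al.\ \cite{Fang21} discovered minority collapse. Thrampoulidis et al.\ \cite{TKVB22} solved the bias-free max-margin model with two class sizes in closed form, and observed that classifiers and class means are not aligned. Hong and Ling \cite{HL24} showed that self-duality also fails in the regularized model with a bias. Li et al.\ \cite{Li26} recover it for normalized features by averaging the loss class by class.

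The closest works are those of Dang et al.\ \cite{Dang23} and Liu \cite{Liu24} on MSE. The description of the minimizers that we start from is Liu's, and it builds on that of Dang et al. We reprove it in the form we need, allowing repeated singular values. To our knowledge, no bound on the class-wise angle that is uniform in the class sizes was known for this model. We also use the eigenvector equation for a rank-one update \cite{BNS78} and a convexity argument of Kantorovich type, compare \cite{New60}. The cross-entropy proof adapts the dual certificate of \cite{TKVB22} and the margin argument of \cite{RZH03}.

\section{Problem Setup}\label{sec:setup}
There are $K\ge3$ classes with sizes $n_1\ge\dots\ge n_K\ge1$. Put $N=\sum_kn_k$ and $p=\vn/N$, and let $Y\in\R^{K\times N}$ be the one-hot label matrix.

\begin{definition}[$L$-extended unconstrained feature model \cite{Liu24}]
The variables are $H\in\R^{d_0\times N}$, $b\in\R^K$ and $W_j\in\R^{d_j\times d_{j-1}}$ for $1\le j\le L$, with $d_L=K$. For positive weight decays $\lambda_H,\lambda_{W_j}$, the objective is
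\begin{equation}\label{eq:model}
\frac1{2N}\|W_L\cdots W_1H+b\one^\top-Y\|_F^2+\frac12\sum_{j=1}^L\lambda_{W_j}\|W_j\|_F^2+\frac{\lambda_H}2\|H\|_F^2 .
\end{equation}
\end{definition}

The objective is coercive, so global minimizers exist. Write $W=W_L\cdots W_1$. Let $w_k^\top$ be its $k$-th row, let $\bar h_k$ be the mean feature of class $k$, and let $\bar H=[\bar h_1\cdots\bar h_K]$. At a global minimizer the mean of all $N$ features is zero, so the $\bar h_k$ are already centered. Set
\[
d=\min_{0\le j<L}d_j,\qquad r=\rank(W\bar H),\qquad
\tau=\bigl(N^{L+1}\lambda_H\lambda_{W_1}\cdots\lambda_{W_L}\bigr)^{1/L}.
\]
A global minimizer has $r\le K-1$, and we call it \emph{full-rank} if $r=K-1$. For $L=1$, the number $\tau$ is the class size below which the bias-free model sends a class to zero \cite{Dang23}.

\begin{definition}[Misalignment angle]
$\theta_k$ is the angle between $w_k$ and $\bar h_k$. A bound on $\theta_k$ includes the assertion that both vectors are nonzero.
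\end{definition}

Two statistics of the class sizes will control this angle:
\begin{equation}\label{eq:stats}
\tilde n_k=\frac K{K-1}\,n_k(1-p_k),\qquad
\delta_k^2=\frac1K\left(\frac{(K-1)\sum_{i\ne k}n_i^2}{(N-n_k)^2}-1\right).
\end{equation}
Thus $\sqrt K\delta_k$ is the coefficient of variation of the sizes of the \emph{other} $K-1$ classes. However severe the imbalance,
\begin{equation}\label{eq:range}
0\le\delta_k<\sqrt{1-2/K}.
\end{equation}
The bounds are expressed through the increasing function
\[
\Theta_L(\delta)=\arctan\sinh\Bigl(\frac{\arsinh\delta}{L+1}\Bigr),
\quad\text{so that}\quad
\sec\Theta_L(\delta)=\cosh\Bigl(\frac{\arsinh\delta}{L+1}\Bigr).
\]

\section{Theoretical Analysis}\label{sec:theory}
We first show that the transformations in Liu's theorem cannot simply be removed. We then treat one layer, several layers, and the dependence on the position of a class in the sorted list.

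\begin{prop}\label{prop:zero}
At a full-rank global minimizer of \eqref{eq:model}, $\theta_k=0$ if and only if all classes other than $k$ have the same size. On imbalanced data this holds for at most one class.
\end{prop}
\Proof See Subsection \ref{sub:min}. \eproof

\subsection{Unconstrained Feature Model}
\begin{theo}\label{theo:one}
Let $L=1$ and $d\ge K-1$.
\begin{itemize}
\item[(a)] If $\tau<\tilde n_k$, every global minimizer of \eqref{eq:model} satisfies
\[
\theta_k\le\Theta_1\left(\frac{\delta_k}{\sqrt{1-\tau/\tilde n_k}}\right).
\]
\item[(b)] Fix $K\ge3$ and $\gamma\in(0,1)$. The supremum of $\theta_k$ over all class sizes, classes $k$ and weight decays with $\tau=\gamma\tilde n_k$ is
\[
\Theta_1\left(\sqrt{\frac{1-2/K}{1-\gamma}}\right).
\]
\end{itemize}
\end{theo}
\Proof See Subsection \ref{sub:one}. \eproof

The proof does not need the individual singular values of $\hat Y$. We regard the squared singular value as a random variable, distributed according to the squared $k$-th coordinates of the left singular vectors. Its mean is $\tilde n_k$ and its coefficient of variation is $\delta_k$, so the question becomes a moment problem. The extremal law has two atoms, and three class sizes suffice to realize it.

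As $\gamma\to0$ and $K\to\infty$, the supremum tends to $\Theta_1(1)=\arccos\sqrt{2\sqrt2-2}$. As $\gamma\to1$, it tends to $90^\circ$ already for $K=3$. Hence $\tau=\tilde n_k$ is exactly where a uniform guarantee ends.

Let $\theta_k^0$ denote the limit of $\theta_k$ as $\tau\to0$ with $d\ge K-1$ and fixed class sizes. It exists for every $L$, see \eqref{eq:limit}. For one layer it also describes cross-entropy.

\begin{theo}\label{theo:ce}
Let $L=1$ and $d\ge K-1$. Replace the first term of \eqref{eq:model} by the average cross-entropy of the logits $WH+b\one^\top$. As $\lambda_{W_1}\lambda_H\to0$, the angle $\theta_k$ at any global minimizers converges to $\theta_k^0$, and $\theta_k^0\le\Theta_1(\delta_k)$. For fixed $K$, the supremum of this limit over all class sizes and classes is $\Theta_1(\sqrt{1-2/K})$.
\end{theo}
\Proof See Subsection \ref{sub:ce}. \eproof

The bias is essential here. With two class sizes, the bias-free max-margin solution satisfies $WH=S$, $WW^\top=(SS^\top)^{1/2}$ and $H^\top H=(S^\top S)^{1/2}$, where $S=(I-\one\one^\top/K)Y$ \cite[Theorem 1]{TKVB22}. For sizes $(A,1,1)$ and $s=\sqrt{(2A+1)/3}$, this gives
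\[
\langle w_3,\bar h_3\rangle=\frac23,\qquad\|w_3\|^2=\frac12+\frac s6,\qquad\|\bar h_3\|^2=\frac12+\frac1{6s}.
\]
So $\theta_3\to90^\circ$ as $A\to\infty$. With a bias, the limiting angle on the same data stays below $15.6^\circ$.

\subsection{\texorpdfstring{$L$}{L}-Extended Unconstrained Feature Model}
\begin{theo}\label{theo:deep}
Let $L\ge2$, with arbitrary widths and weight decays.
\begin{itemize}
\item[(a)] Every full-rank global minimizer of \eqref{eq:model} satisfies $\theta_k\le\Theta_L(\delta_k)$ for all $k$.
\item[(b)] For fixed $K\ge3$ and $d\ge K-1$, the supremum of $\theta_k$ over all class sizes, classes, weight decays and full-rank global minimizers is
\[
\Theta_L\bigl(\sqrt{1-2/K}\bigr).
\]
It is approached by the second class of $\vn=(A,K-1,2,\dots,2)^\top$ when $\tau\to0$ and then $A\to\infty$.
\item[(c)] At a global minimizer of any rank $r$, every class with $n_k>n_{r+1}$ satisfies
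\[
\theta_k\le\Theta_L\left(\delta_k\sqrt{1+\frac1{r+1-k}}\right)<\Theta_L(\sqrt2).
\]
\item[(d)] For every $L\ge2$ and $\varepsilon>0$, there is an instance with $d\ge K-1$ whose global minimizers have $n_r>n_{r+1}$ and $\theta_{r+1}>\pi/2-\varepsilon$.
\end{itemize}
\end{theo}
\Proof See Subsection \ref{sub:deep}. \eproof

In contrast with Theorem \ref{theo:one}, the weight decay does not appear in (a). A deep model either discards a singular direction of $\hat Y$ or keeps at least the fraction $1-1/L$ of it. This is exactly the condition that gives two covariances in the proof the right sign.

When the class sizes are distinct, (c) bounds the angles of the $r$ largest classes by $1.15/(L+1)$ radians. Part (d) shows that no uniform bound below $90^\circ$ holds for class $r+1$.

\subsection{The Estimation of Misalignment along the Tail}
The worst class in Theorem \ref{theo:deep}(b) is the second largest. The next theorem shows that well-fitted classes further down the list must be better aligned.

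\begin{theo}\label{theo:tail}
For every $L\ge1$, all widths and all weight decays, every global minimizer of \eqref{eq:model} satisfies, for all $k$,
\[
\|w_k\|\|\bar h_k\|-\langle w_k,\bar h_k\rangle
\le\frac12\,\|p-\one/K\|^{\frac2{L+1}}\,k^{-\frac L{L+1}}
\le\frac12\,k^{-\frac L{L+1}} .
\]
For fixed $L$, the supremum of the left side over all instances with $K\ge k$ is $(\frac12+o(1))k^{-L/(L+1)}$ as $k\to\infty$.
\end{theo}
\Proof See Subsection \ref{sub:tail}. \eproof

Since $\sec\theta-1\ge\theta^2/2$, a class with $\langle w_k,\bar h_k\rangle\ge\frac12$ has $\theta_k^2\le2k^{-L/(L+1)}$. At most $(2/\varepsilon^2)^{1+1/L}$ such classes can be misaligned by $\varepsilon$ radians or more, whatever the number of classes and their sizes.

\section{Numerical Results}\label{sec:num}
Table \ref{tab} evaluates the closed formulas at the depths used in \cite{Liu24}. It involves no training, and no proof depends on it. The last two rows use the class sizes of Liu's experiments. The CIFAR10 subset has two classes of each size $500,400,300,200,100$. The EMNIST subset has one class of size $1500$, five of size $600$ and twenty of size $50$.

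\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\hline
&$\delta^2$&$L=1$&$L=3$&$L=6$\\\hline
Exact worst case, $K=3$&$1/3$&$15.5^\circ$&$7.8^\circ$&$4.5^\circ$\\
Exact worst case, $K=10$&$4/5$&$22.5^\circ$&$11.4^\circ$&$6.6^\circ$\\
Exact worst case, all $K$&$1$&$24.5^\circ$&$12.5^\circ$&$7.2^\circ$\\
Upper bound, CIFAR10 subset&$0.0251$&$4.5^\circ$&$2.3^\circ$&$1.3^\circ$\\
Upper bound, EMNIST subset&$0.1113$&$9.3^\circ$&$4.7^\circ$&$2.7^\circ$\\\hline
\end{tabular}
\caption{Rounded values of $\Theta_L(\delta)$, with $\delta=\max_k\delta_k$ in the last two rows. The column $L=1$ refers to $\tau\to0$. The other columns cover every full-rank global minimizer.}\label{tab}
\end{table}

\section{Conclusion}\label{sec:concl}
With a bias and imbalanced data, the alignment of transformed vectors in \cite{Liu24} does not extend to exact class-wise self-duality. An approximate form holds uniformly in the class sizes. We found its optimal constant for one layer with $\tau<\tilde n_k$, for deep models at full rank, and for cross-entropy with vanishing weight decay. We also found its optimal decay along the sorted classes.

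Three questions remain: (1) The bound in Theorem \ref{theo:deep}(c) is not claimed to be optimal. (2) The cross-entropy result does not cover fixed positive weight decay. (3) As in \cite{Liu24}, the layers are linear, the bias is unpenalized, and the classifier is the product of all $L$ layers. Other choices may have different constants.

\begin{thebibliography}{TKVB22}
\bibitem[BNS78]{BNS78} J. R. Bunch, C. P. Nielsen and D. C. Sorensen. Rank-one modification of the symmetric eigenproblem. \emph{Numer. Math.}, 31, 1978.
\bibitem[DTO+23]{Dang23} H. Dang, T. Tran, S. Osher, H. Tran-The, N. Ho and T. Nguyen. Neural collapse in deep linear networks: from balanced to imbalanced data. \emph{ICML}, 2023.
\bibitem[FHLS21]{Fang21} C. Fang, H. He, Q. Long and W. J. Su. Exploring deep neural networks via layer-peeled model: minority collapse in imbalanced training. \emph{PNAS}, 118(43), 2021.
\bibitem[HL24]{HL24} W. Hong and S. Ling. Neural collapse for unconstrained feature model under cross-entropy loss with imbalanced data. \emph{JMLR}, 25, 2024.
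\bibitem[Lew95]{Lew95} A. S. Lewis. The convex analysis of unitarily invariant matrix functions. \emph{J. Convex Anal.}, 2, 1995.
\bibitem[Liu24]{Liu24} H. Liu. The exploration of neural collapse under imbalanced data. arXiv:2411.17278, 2024.
\bibitem[LXSH26]{Li26} Q. Li, H. Xiao, L. Shen and Y. Huang. Neural collapse on imbalanced datasets and open-set scenario. arXiv:2611.07753, 2026.
\bibitem[MMM26]{MMM26} B. Massion, R. Makhlouf and E. Massart. The role of class encoding in neural collapse. arXiv:2606.00344, 2026.
\bibitem[MPP20]{MPP20} D. G. Mixon, H. Parshall and J. Pi. Neural collapse with unconstrained features. arXiv:2011.11619, 2020.
\bibitem[New60]{New60} M. Newman. Kantorovich's inequality. \emph{J. Res. Nat. Bur. Standards}, 64B, 1960.
\bibitem[PHD20]{PHD20} V. Papyan, X. Y. Han and D. L. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. \emph{PNAS}, 117(40), 2020.
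\bibitem[RZH03]{RZH03} S. Rosset, J. Zhu and T. Hastie. Margin maximizing loss functions. \emph{NIPS}, 2003.
\bibitem[TB22]{TB22} T. Tirer and J. Bruna. Extended unconstrained features model for exploring deep neural collapse. \emph{ICML}, 2022.
\bibitem[TKVB22]{TKVB22} C. Thrampoulidis, G. R. Kini, V. Vakilian and T. Behnia. Imbalance trouble: revisiting neural-collapse geometry. \emph{NeurIPS}, 2022. arXiv:2208.05512.
\bibitem[ZDZ+21]{Zhu21} Z. Zhu, T. Ding, J. Zhou, X. Li, C. You, J. Sulam and Q. Qu. A geometric analysis of neural collapse with unconstrained features. \emph{NeurIPS}, 2021.
\bibitem[ZLD+22]{Zhou22} J. Zhou, X. Li, T. Ding, C. You, Q. Qu and Z. Zhu. On the optimization landscape of neural collapse under MSE loss: global optimality with unconstrained features. \emph{ICML}, 2022.
\end{thebibliography}

\appendix
\section{Auxiliary Lemmas}
\begin{lem}[Von Neumann's trace inequality, see \cite{Lew95}]\label{lem:vn}
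Real matrices $Z,Z'$ of the same size satisfy $\tr(Z^\top Z')\le\sum_j\sigma_j(Z)\sigma_j(Z')$, where singular values are listed in nonincreasing order. Equality holds if and only if they have singular value decompositions (SVDs) in this order with the same singular vectors.
\end{lem}

\begin{lem}\label{lem:moment}
Let $X$ be a positive random variable with finitely many values, and let $0<t<1$, $\delta\ge0$. If $\EE X\,\EE X^{-1}\le1+\delta^2$, then $\EE X^t\,\EE X^{-t}\le\cosh^2(t\arsinh\delta)$.
\end{lem}
\Proof
Rescale $X$ so that $\EE X=\EE X^{-1}$. Then $y=\log X$ satisfies $\EE\cosh y\le\sqrt{1+\delta^2}$. Define $F$ on $[1,\infty)$ by $F(\cosh s)=\cosh(ts)$. Its derivative $t\sinh(ts)/\sinh s$ is positive, and it decreases in $s>0$ because $t\coth(ts)<\coth s$. So $F$ is increasing and concave. The AM--GM and Jensen inequalities give
\[
\sqrt{\EE X^t\,\EE X^{-t}}\le\EE F(\cosh y)\le F\bigl(\sqrt{1+\delta^2}\bigr)=\cosh(t\arsinh\delta).
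\]
\eproof

\begin{lem}\label{lem:elem}
For $x>0$ and $0<t<1$, we have $|x^t-1|\le|x-1|(1+x)^{t-1}$.
\end{lem}
\Proof
The function $a^t-(1-a)^t$ is convex on $[\frac12,1]$ and equals $2a-1$ at both endpoints. By symmetry, $|a^t-(1-a)^t|\le|2a-1|$ on $[0,1]$. Take $a=x/(1+x)$.
\eproof

\section{Technical Details in Proof}
Throughout, $t=1/(L+1)$.

\subsection{The Spectrum Seen from One Class}
In this subsection the class sizes may be any positive real numbers. Put
\[
C=\diag(\vn)-\vn\vn^\top/N .
\]
Direct multiplication gives $\hat Y=CD^{-1}$ and $\hat Y\hat Y^\top=C$. The matrix $C$ is the Laplacian of the complete graph with edge weights $n_in_j/N$, so its kernel is spanned by $\one$.

Let $\hat Y=\sum_j\kappa_ju_jv_j^\top$ be any SVD with $\kappa_1\ge\dots\ge\kappa_{K-1}>\kappa_K=0$, and put $\mu_j=\kappa_j^2$. From $\hat Y^\top u_j=\kappa_jv_j$ and $Cu_j=\mu_ju_j$ we get
\begin{align}
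v_j(k)&=\kappa_ju_j(k)/\sqrt{n_k}&&(j<K),\label{eq:v}\\
(n_k-\mu_j)u_j(k)&=n_k\langle p,u_j\rangle&&(j\le K).\label{eq:u}
\end{align}

Fix a class $k$. Draw $j\in\{1,\dots,K-1\}$ with probability $\frac K{K-1}u_j(k)^2$, and write $\mu=\mu_j$. The law of $\mu$ does not depend on the choice of SVD. Since $Ce_k=n_k(e_k-p)$,
\[
C_{kk}=n_k(1-p_k),\qquad(C^2)_{kk}=n_k^2\Bigl((1-p_k)^2+\sum_{i\ne k}p_i^2\Bigr).
\]
Comparison with \eqref{eq:stats} yields
\begin{equation}\label{eq:mom}
\EE\mu=\tilde n_k,\qquad\Var\mu=\delta_k^2\tilde n_k^2 .
\end{equation}

\begin{lem}\label{lem:three}
Let class $k$ have size $x$, let one other class have size $A>1$, and let the remaining $K-2$ classes have size $1$. Put $S=A+K-2$. Then $\mu/\tilde n_k$ takes exactly two values, whose product is
\begin{equation}\label{eq:prod}
P=\frac{(K-1)^2A}{KS^2}\Bigl(1+\frac Sx\Bigr).
\end{equation}
Every pair $(\delta_k,P)\in(0,\sqrt{1-2/K})\times[1,\infty)$ occurs for some $A$ and $x$.
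\end{lem}
\Proof
Zero-sum vectors supported on the $K-2$ remaining classes satisfy $Cu=u$. They form a space of dimension $K-3$ orthogonal to $e_k$. So $\mu$ is supported on the other two nonzero eigenvalues. It takes two distinct values because $\delta_k>0$.

By the matrix determinant lemma, each principal minor of $C$ of order $K-1$ equals $\prod_in_i/N$. The product of the nonzero eigenvalues is the sum of these minors, namely $KxA/N$. Dividing by $\tilde n_k^2=(KxS/((K-1)N))^2$ and using $N=x+S$ gives \eqref{eq:prod}.

The number $\delta_k$ does not depend on $x$. It moves continuously from $0$ to $\sqrt{1-2/K}$ as $A$ goes from $1$ to $\infty$. Since $S^2\ge4A(K-2)$, the prefactor in \eqref{eq:prod} is at most $1/3$. Hence any $P\ge1$ is attained by some $x>0$.
\eproof

\subsection{Global Minimizers and Proof of Proposition \ref{prop:zero}}\label{sub:min}
The next lemma is a reparametrized form of \cite[Theorems 4.2 and 4.3]{Liu24}. Put $E=\bar HD$ and $Z=WE$. Let $\tau_*=\tau L^2(L-1)^{-(L-1)/L}$ for $L\ge2$, and $\tau_*=\tau$ for $L=1$.

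\begin{lem}\label{lem:min}
At a global minimizer of \eqref{eq:model}, every feature equals its class mean, $\bar Hp=0$ and $b=p$. Moreover:
\begin{itemize}
\item[(i)] $WW^\top=c(ZZ^\top)^{1-t}$ and $E^\top E=c^{-1}(Z^\top Z)^t$ for some $c>0$.
\item[(ii)] For some ordered SVD of $\hat Y$, we have $Z=\sum_{j\le r}g_j\kappa_ju_jv_j^\top$ with $r\le K-1$ and
\begin{equation}\label{eq:g}
0<g_j<1,\qquad g_j\ge1-\frac1L,\qquad\mu_j=\tau(1-g_j)^{-\frac{L+1}L}g_j^{-\frac{L-1}L}.
\end{equation}
\item[(iii)] Suppose $d\ge K-1$. Then $j\le r$ if $\mu_j>\tau_*$, and $j>r$ if $\mu_j<\tau_*$. Also $Z\to\hat Y$ as $\tau\to0$.
\end{itemize}
\end{lem}
\Proof
Replacing features by their class means does not increase the loss, by convexity. Subtracting the global mean from all features can be compensated by a change of $b$. Each operation strictly lowers the penalty unless it leaves $H$ unchanged. This proves the first two assertions, and optimality in $b$ then gives $b=p$. Thus $(W_1,\dots,W_L,E)$ minimizes
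\[
\frac1{2N}\|WE-\hat Y\|_F^2+\frac12\sum_{i=0}^L\|B_i\|_F^2,\qquad
B_0=\sqrt{\lambda_H}E,\quad B_i=\sqrt{\lambda_{W_i}}W_i .
\]

Stationarity in two consecutive factors gives $B_{i+1}^\top B_{i+1}=B_iB_i^\top$. So there are compact SVDs $B_i=O_{i+1}\Sigma O_i^\top$ with a common $\Sigma$. With $\Lambda=\lambda_H\prod_i\lambda_{W_i}$, we get $Z=\Lambda^{-1/2}O_{L+1}\Sigma^{L+1}O_0^\top$. This gives (i) with $c=\lambda_H\Lambda^{-t}$.

Every $K\times K$ matrix of rank at most $d$ has a factorization of this form. As $N\Lambda^t=\tau^{1-t}$, the matrix $Z$ minimizes
\begin{equation}\label{eq:reduced}
\frac12\|Z-\hat Y\|_F^2+\frac{\tau^{1-t}}{2t}\sum_j\sigma_j(Z)^{2t}
\qquad\text{subject to }\rank Z\le d .
\end{equation}
By Lemma \ref{lem:vn}, $Z=\sum_jz_ju_jv_j^\top$ with nonincreasing $z_j\ge0$, for some ordered SVD of $\hat Y$. Each positive $z_j$ minimizes
\[
\phi_j(z)=\frac12(z-\kappa_j)^2+\frac{\tau^{1-t}}{2t}z^{2t}
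\]
over $z\ge0$. Hence $\kappa_j-z_j=\tau^{1-t}z_j^{2t-1}$. This gives $j<K$, $0<g_j<1$ and the equation in \eqref{eq:g}, where $g_j=z_j/\kappa_j$. Substituting it into $\phi_j(z_j)\le\phi_j(0)$ gives $g_j-2+(L+1)(1-g_j)\le0$, that is, $g_j\ge1-1/L$.

If $d\ge K-1$, every $z_j$ minimizes $\phi_j$. For $z>0$,
\[
\frac{\phi_j(z)-\phi_j(0)}z=\frac z2+\frac{\tau^{1-t}}{2t}z^{2t-1}-\kappa_j ,
\]
and the infimum of the right side is $\sqrt{\tau_*}-\kappa_j$. This proves the threshold. Finally, $\hat Y$ is feasible in \eqref{eq:reduced} and its value tends to $0$ with $\tau$, so $Z\to\hat Y$.
\eproof

We now pass to the coordinates of class $k$. For $j\le r$ define
\[
a_j=g_j\mu_ju_j(k)^2/n_k,\qquad X_j=\mu_jg_j^{1-L}.
\]

\begin{lem}\label{lem:coord}
At a global minimizer,
\begin{equation}\label{eq:angle}
\langle w_k,\bar h_k\rangle=\sum_{j\le r}a_j,\qquad
\|w_k\|^2\|\bar h_k\|^2=\Bigl(\sum_{j\le r}a_jX_j^t\Bigr)\Bigl(\sum_{j\le r}a_jX_j^{-t}\Bigr).
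\end{equation}
Both $g_j$ and $X_j$ are strictly increasing functions of $\mu_j$. There is a $1$-Lipschitz function $\chi:\R\to\R$ with $\log X_j=\chi(\log\mu_j)$ for all $j\le r$.
\end{lem}
\Proof
We have $\bar h_k=Ee_k/\sqrt{n_k}$, so $\langle w_k,\bar h_k\rangle=Z_{kk}/\sqrt{n_k}$. This equals $\sum a_j$ by \eqref{eq:v}. Lemma \ref{lem:min}(i) and \eqref{eq:v} give
\[
\|w_k\|^2=c\sum_{j\le r}g_j^{2-2t}\mu_j^{1-t}u_j(k)^2,\qquad
\|\bar h_k\|^2=\frac1{cn_k^2}\sum_{j\le r}g_j^{2t}\mu_j^{1+t}u_j(k)^2 .
\]
Since $X_j^t=\mu_j^tg_j^{2t-1}$, this proves \eqref{eq:angle}.

For $L=1$ we have $X_j=\mu_j$ and $g_j=1-\sqrt{\tau/\mu_j}$, and the other claims are clear. For $L\ge2$, along the curve \eqref{eq:g},
\[
\frac{d\log\mu}{d\log g}=\frac{L+1}L\,\frac g{1-g}-\frac{L-1}L\ge L-1,
\]
with equality only at $g=1-1/L$. Therefore $d\log X/d\log\mu$ lies in $[0,1]$ and vanishes only at that endpoint. Extend $\chi$ by a constant to the left of it.
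\eproof

If $d\ge K-1$ and $\tau\to0$, then eventually $r=K-1$, and all $g_j\to1$. So
\begin{equation}\label{eq:limit}
\langle w_k,\bar h_k\rangle\to1-p_k,\qquad
\sec^2\theta_k^0=\frac{\EE\mu^{1+t}\,\EE\mu^{1-t}}{(\EE\mu)^2}=\frac{(C^{1+t})_{kk}(C^{1-t})_{kk}}{C_{kk}^2}.
\end{equation}
If the weights $a_j$ are carried by two values $X_\pm$, with total weights $a_\pm$, then \eqref{eq:angle} becomes
\begin{equation}\label{eq:two}
\tan\theta_k=\frac{2\sqrt{a_+a_-}}{a_++a_-}\,\sinh\Bigl(\frac t2\Bigl|\log\frac{X_+}{X_-}\Bigr|\Bigr).
\end{equation}
The same formula holds for $\theta_k^0$, with all $g_j=1$.

\medskip\noindent{\bf Proof of Proposition \ref{prop:zero}.}
At full rank, $a_j>0$ exactly when $u_j(k)\ne0$. By \eqref{eq:angle} and the equality case of Cauchy--Schwarz, $\theta_k=0$ if and only if $X_j$ is constant on these indices. By strict monotonicity, this means that $\mu$ is constant. By \eqref{eq:mom}, it means $\delta_k=0$. If two classes have $\delta_k=0$, then all sizes are equal, since $K\ge3$.
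\eproof

\subsection{Proof of Theorem \ref{theo:one}}\label{sub:one}
\Proof
(a) By Lemma \ref{lem:min}, the singular values of $Z$ are $(\kappa_j-\sqrt\tau)_+$. Put
\[
\nu=\EE\max(\mu,\tau),\qquad\xi=\sqrt{\max(\mu,\tau)/\nu},\qquad\epsilon=\sqrt{\tau/\nu},\qquad M=\EE\xi .
\]
We have $\nu\ge\tilde n_k$, so $\epsilon^2\le\tau/\tilde n_k<1$. The map $\max(\cdot,\tau)$ is $1$-Lipschitz and cannot increase a variance. Hence $\EE\xi^2=1$ and $\Var(\xi^2)\le\delta_k^2$.

Since $\EE\mu>\tau$, the event $\mu>\tau$ has positive probability. So $\epsilon<M\le1$ and $\langle w_k,\bar h_k\rangle>0$. Formula \eqref{eq:angle} reads
\begin{equation}\label{eq:sec}
\sec^2\theta_k=\frac{\EE[\xi-\epsilon]\;\EE[(\xi-\epsilon)\xi^2]}{\bigl(\EE[(\xi-\epsilon)\xi]\bigr)^2}
=\frac{(M-\epsilon)\bigl(M-\epsilon+\Cov(\xi,\xi^2)\bigr)}{(1-\epsilon M)^2}.
\end{equation}
By Cauchy--Schwarz, $\Cov(\xi,\xi^2)\le\delta_k\sqrt{1-M^2}$. Define $\psi\in[0,\pi/2)$ by
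\begin{equation}\label{eq:psi}
\cos\psi=\frac{M-\epsilon}{1-\epsilon M},\qquad
\sin\psi=\frac{\sqrt{(1-\epsilon^2)(1-M^2)}}{1-\epsilon M}.
\end{equation}
With $\Delta=\delta_k/\sqrt{1-\tau/\tilde n_k}$, we obtain
\begin{equation}\label{eq:chain}
\sec^2\theta_k\le\cos^2\psi+\Delta\cos\psi\sin\psi\le\frac{1+\sqrt{1+\Delta^2}}2=\sec^2\Theta_1(\Delta).
\end{equation}

(b) The upper bound follows from (a) and \eqref{eq:range}. For the lower bound, fix $0<\delta<\sqrt{1-2/K}$, and put $\epsilon=\sqrt\gamma$ and $\Delta=\delta/\sqrt{1-\gamma}$. We construct real class sizes with $\delta_k=\delta$ and equality throughout \eqref{eq:chain}.

Choose $\psi\in(0,\pi/4)$ with $\tan2\psi=\Delta$. This gives equality in the second inequality of \eqref{eq:chain}. Put $M=(\cos\psi+\epsilon)/(1+\epsilon\cos\psi)$, so that \eqref{eq:psi} holds. Then
\[
\frac{\sqrt{1-M^2}}M=\frac{\sqrt{1-\gamma}\,\sin\psi}{\cos\psi+\epsilon}\le\sqrt{1-\gamma}\,\tan\psi\le\frac\delta2 .
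\]
Thus $\beta=\delta M/\sqrt{1-M^2}-1\ge1$. Apply Lemma \ref{lem:three} with $(\delta_k,P)=(\delta,\beta^2)$, and set $\tau=\gamma\tilde n_k$.

The variable $\zeta=\sqrt{\mu/\tilde n_k}$ has $\EE\zeta^2=1$ and $\Var(\zeta^2)=\delta^2$. It takes two values $\zeta_-<1<\zeta_+$ with product $\beta$. If $s$ is their sum, then $\zeta^2=s\zeta-\beta$. Consequently
\[
\EE\zeta=\frac{1+\beta}s,\qquad\sqrt{1-(\EE\zeta)^2}=\frac\delta s,\qquad
\Cov(\zeta,\zeta^2)=\delta\sqrt{1-(\EE\zeta)^2}.
\]
The ratio of the first two identities and the definition of $\beta$ give $\EE\zeta=M$. So the middle fraction in \eqref{eq:sec}, with $\zeta$ in place of $\xi$, equals $\sec^2\Theta_1(\Delta)>1$.

We must check that neither atom is truncated. If $\pi_\pm$ are their probabilities, the numerator of that fraction minus its denominator is
\[
\pi_+\pi_-(\zeta_+-\epsilon)(\zeta_--\epsilon)(\zeta_+-\zeta_-)^2 .
\]
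This is positive and $\zeta_+>\epsilon$, so $\zeta_->\epsilon$. Hence $\nu=\tilde n_k$ and $\xi=\zeta$, and equality holds in \eqref{eq:chain}.

The expression \eqref{eq:sec} is built from diagonal entries of continuous functions of $C$. With $\tau=\gamma\tilde n_k$, it is therefore continuous in $\vn$ and invariant under scaling of $\vn$. Rational approximation followed by scaling gives integer class sizes with angles tending to $\Theta_1(\Delta)$. Finally let $\delta\to\sqrt{1-2/K}$.
\eproof

\subsection{Proof of Theorem \ref{theo:ce}}\label{sub:ce}
\Proof
Put $\lambda=\sqrt{\lambda_{W_1}\lambda_H}$ and $R=\log(1/\lambda)$. The arguments for collapse, centering and part (i) of Lemma \ref{lem:min} apply to cross-entropy, since it is convex and differentiable in the logits. In particular $\bar Hp=0$, and the penalty equals $\lambda\|Z\|_*$, where $\|\cdot\|_*$ is the nuclear norm. Subtracting the mean row of $W$ from each row leaves the loss unchanged, so also $\one^\top W=0$.

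Let $F=ZD^{-1}+b\one^\top$ be the matrix of class logits, with margins $m_{ik}=F_{kk}-F_{ik}$. The competitor $(Z,b)=(R\hat Y,Rp)$ has $F=RI$ and loss at most $(K-1)\lambda$. Therefore
\begin{equation}\label{eq:ce}
\sum_kp_k\log\Bigl(1+\sum_{i\ne k}e^{-m_{ik}}\Bigr)+\lambda\|Z\|_*\le\lambda\bigl(K+R\|\hat Y\|_*\bigr).
\end{equation}
The right side is $O(Re^{-R})$, so $\liminf m_{ik}/R\ge1$ for all $i\ne k$.

The matrix $B=I-C/N$ has positive entries and spectrum in $[0,1]$. The binomial series gives $C^{1/2}=\sqrt N(I-\sum_{l\ge1}\alpha_lB^l)$ with all $\alpha_l>0$. Hence $\beta_{ik}=-(C^{1/2})_{ik}>0$ for $i\ne k$. Since $C^{1/2}\one=0$, the sum of $\beta_{ik}$ over ordered pairs $i\ne k$ is $\tr C^{1/2}=\|\hat Y\|_*$.

By \eqref{eq:v}, $C^{1/2}D^{-1}=\sum_{j<K}u_jv_j^\top$ has operator norm $1$. With \eqref{eq:ce}, this gives
\[
\sum_{i\ne k}\beta_{ik}m_{ik}=\tr(C^{1/2}F)=\tr(D^{-1}C^{1/2}Z)\le\|Z\|_*\le K+R\sum_{i\ne k}\beta_{ik}.
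\]
All weights are positive, so $m_{ik}/R\to1$ for every $i\ne k$.

With $J=I-\one\one^\top/K$, it follows that $JF/R\to J$. The two centering identities now give
\[
ZD^{-1}/R=JF(I-p\one^\top)/R\longrightarrow J(I-p\one^\top)=I-p\one^\top .
\]
Thus $Z/R\to\hat Y$. By part (i) of Lemma \ref{lem:min},
\[
\cos\theta_k=\frac{Z_{kk}}{\sqrt{((ZZ^\top)^{1/2})_{kk}\,((Z^\top Z)^{1/2})_{kk}}}.
\]
This is invariant under positive scaling of $Z$ and continuous at $\hat Y$, so $\theta_k\to\theta_k^0$. Letting $\tau\to0$ in Theorem \ref{theo:one}(a) gives $\theta_k^0\le\Theta_1(\delta_k)$. The matching lower bound is \eqref{eq:extremal} below, which is proved for every $L\ge1$.
\eproof

\subsection{Proof of Theorem \ref{theo:deep}}\label{sub:deep}
\Proof
Let $\rho=\frac K{K-1}\sum_{j\le r}u_j(k)^2$ be the probability that $j\le r$. We first prove that, whenever $\rho>0$,
\begin{equation}\label{eq:rho}
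\theta_k\le\Theta_L(\delta_k/\sqrt\rho).
\end{equation}

Conditioning on $j\le r$ keeps the largest eigenvalues, so the conditional mean of $\mu$ is at least $\tilde n_k$. The conditional variance is at most $\EE[(\mu-\tilde n_k)^2\mid j\le r]\le\delta_k^2\tilde n_k^2/\rho$. Let $\EE_q$ denote expectation for probabilities $q_j\propto\mu_ju_j(k)^2$ on $j\le r$. Then
\begin{equation}\label{eq:q}
\EE_q\mu\;\EE_q\mu^{-1}=\frac{\EE[\mu^2\mid j\le r]}{\EE[\mu\mid j\le r]^2}\le1+\frac{\delta_k^2}\rho .
\end{equation}

Put $\bar g=\EE_qg$. The functions $g^L$ and $g^{2-L}$ are convex, so
\[
g^L\le\bar g^L+Lg^{L-1}(g-\bar g),\qquad
g^{2-L}\le\bar g^{2-L}-(L-2)g^{1-L}(g-\bar g).
\]
Multiply the first inequality by $\mu^{-1}$ and the second by $\mu$, and recall that $X=\mu g^{1-L}$. We get
\begin{align*}
\EE_q[gX^{-1}]&\le\bar g^L\,\EE_q\mu^{-1}+L\Cov_q(g,X^{-1})\le\bar g^L\,\EE_q\mu^{-1},\\
\EE_q[gX]&\le\bar g^{2-L}\,\EE_q\mu-(L-2)\Cov_q(g,X)\le\bar g^{2-L}\,\EE_q\mu .
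\end{align*}
The last step in each line uses that $X$ increases with $g$ (Lemma \ref{lem:coord}). The second line also uses $L\ge2$.

Let $\EE_a$ denote expectation for probabilities proportional to $a_j$, that is, to $q_jg_j$. Multiplying the two lines and using \eqref{eq:q},
\[
\EE_aX\;\EE_aX^{-1}=\frac{\EE_q[gX]\,\EE_q[gX^{-1}]}{\bar g^2}\le1+\frac{\delta_k^2}\rho .
\]
By \eqref{eq:angle}, $\sec^2\theta_k=\EE_aX^t\,\EE_aX^{-t}$. Lemma \ref{lem:moment} now proves \eqref{eq:rho}.

(a) At full rank, $\rho=1$.

(b) The upper bound follows from (a) and \eqref{eq:range}. After division by $2$, the stated class sizes are those of Lemma \ref{lem:three} with $k=2$ and $x=(K-1)/2$. Put $\alpha=\arsinh\sqrt{1-2/K}$. As $A\to\infty$,
\[
1+\delta_2^2\to\cosh^2\alpha,\qquad P\to2-2/K=\cosh^2\alpha .
\]
For a two-valued variable with mean $1$, the sum of the values is the second moment plus their product. Hence the values of $\mu/\tilde n_2$ tend to $e^{\pm\alpha}\cosh\alpha$, and their probabilities tend to $e^{\mp\alpha}/(2\cosh\alpha)$. With $g_j=1$, the ratio $a_+/a_-$ therefore tends to $1$. By \eqref{eq:two},
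\begin{equation}\label{eq:extremal}
\lim_{A\to\infty}\theta_2^0=\arctan\sinh(t\alpha)=\Theta_L\bigl(\sqrt{1-2/K}\bigr)\qquad(L\ge1).
\end{equation}
For each $A$, all minimizers have full rank once $\tau$ is small, by Lemma \ref{lem:min}(iii).

(c) Let $Q=\sum_{j=r+1}^Ku_ju_j^\top$. Since $C\preceq\diag(\vn)$, each $j>r$ has $\mu_j\le n_{r+1}<n_k$. We claim that
\[
u_j(k)u_j(i)\ge u_j(k)^2\qquad(j>r,\ k\le i\le r+1).
\]
If $\langle p,u_j\rangle=0$, then $u_j(k)=0$ by \eqref{eq:u}. Otherwise \eqref{eq:u} forces $n_i\ne\mu_j$, so $n_i>\mu_j$ and $u_j(i)=\langle p,u_j\rangle n_i/(n_i-\mu_j)$. The claim follows because $n/(n-\mu_j)$ is positive and nonincreasing for $n>\mu_j$.

Summing over $j>r$ gives $Q_{ki}\ge Q_{kk}$ for $k\le i\le r+1$. As $Q$ is an orthogonal projection,
\[
Q_{kk}=\sum_iQ_{ki}^2\ge(r+2-k)Q_{kk}^2 .
\]
So $\rho\ge1-Q_{kk}\ge(r+1-k)/(r+2-k)$. Here $k\le r$, and \eqref{eq:rho} gives (c).

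(d) Take one class of size $A$, then $m$ classes of size $2$ and $m$ classes of size $1$. Zero-sum vectors within the two groups are eigenvectors of $C$ with eigenvalues $2$ and $1$, giving $m-1$ dimensions each. Two further nonzero eigenvalues $\mu_+>\mu_-$ remain.

As $A\to\infty$, $C$ tends to $\sum_{i\ge2}n_i(e_i-e_1)(e_i-e_1)^\top$. For this limit matrix, $\mu_\pm$ are the roots of
\[
\mu^2-3(m+1)\mu+4m+2=0,
\]
with eigenvectors $\bigl(1,\frac2{2-\mu}\one_m^\top,\frac1{1-\mu}\one_m^\top\bigr)^\top$. For a class $k$ of size $1$, as $m\to\infty$,
\[
\mu_+\sim3m,\qquad\mu_-\to\frac43,\qquad
\mu_+u_+(k)^2\sim\frac1{3m},\qquad\mu_-u_-(k)^2\sim\frac2{3m}.
\]
Both eigenvalues are simple. So the same relations hold for integers $A=A(m)$ growing fast enough.

Take $d\ge K-1$ and choose the weight decays so that $\tau_*=7/6$. For large $m$, Lemma \ref{lem:min}(iii) gives $r=m+1$, so $n_r=2>1=n_{r+1}$. For $k=r+1$, only $\mu_+$ and $\mu_-$ contribute to \eqref{eq:angle}. Since $g_\pm\in[\frac12,1]$, the ratio $a_+/a_-$ stays bounded away from $0$ and $\infty$. Meanwhile $X_+/X_-\ge2^{1-L}\mu_+/\mu_-\to\infty$. By \eqref{eq:two}, $\theta_{r+1}\to\pi/2$.
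\eproof

\subsection{Proof of Theorem \ref{theo:tail}}\label{sub:tail}
\Proof
Write $G_k=\|w_k\|\|\bar h_k\|-\langle w_k,\bar h_k\rangle$. Put $x_j=\mu_j/n_k$ and $X_0=\exp\chi(\log n_k)$, with $\chi$ from Lemma \ref{lem:coord}. Then $|\log(X_j/X_0)|\le|\log x_j|$ and $a_j\le x_ju_j(k)^2$ for $j\le r$. By \eqref{eq:angle} and AM--GM,
\[
2G_k\le\sum_{j\le r}a_j\Bigl((X_j/X_0)^{t/2}-(X_j/X_0)^{-t/2}\Bigr)^2
\le\sum_{j<K}u_j(k)^2x_j^{1-t}(x_j^t-1)^2 .
\]
Put $\omega_j=\langle p,u_j\rangle^2$. By \eqref{eq:u}, $(x_j-1)^2u_j(k)^2=\omega_j$. Lemma \ref{lem:elem} and H\"older's inequality give
\begin{equation}\label{eq:holder}
2G_k\le\sum_{j<K}\omega_j\Bigl(\frac{x_j}{(1+x_j)^2}\Bigr)^{1-t}
\le\Bigl(\sum_{j<K}\omega_j\Bigr)^t\Bigl(\sum_{j<K}\frac{\omega_jx_j}{(1+x_j)^2}\Bigr)^{1-t}.
\end{equation}
The first sum on the right equals $\|p-\one/K\|^2<1$.

To bound the second sum, put $s=n_k$, $f_i=n_i/(n_i+s)$ and $T=\sum_if_i$. From $n_i(1-f_i)=sf_i$ we get $(C+sI)f=sTp$. Also $C\one=0$ and $C\preceq\diag(\vn)$. Hence
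\[
\sum_{j<K}\frac{\omega_jx_j}{(1+x_j)^2}
=s\,p^\top(C+sI)^{-1}C(C+sI)^{-1}p
=\frac{(\one-f)^\top C(\one-f)}{sT^2}
\le\frac{\sum_if_i(1-f_i)}{T^2}.
\]
The $k$ largest classes have $f_i\ge\frac12$. So the last expression is at most $(T-k/4)/T^2$, which is at most $1/k$ because $(T-k/2)^2\ge0$. Substitution into \eqref{eq:holder} proves the upper bound.

For the lower bound, take $K=k$ classes of sizes $(A,1,\dots,1)$ and $d\ge K-1$. Let $\tau\to0$ and then $A\to\infty$. The matrix $C$ tends to the Laplacian of a star, with nonzero eigenvalues $k$ and $1$. Seen from class $k$, their total weights $a_j$ are $1/(k-1)$ and $(k-2)/(k-1)$. By \eqref{eq:limit} and \eqref{eq:two}, $\langle w_k,\bar h_k\rangle\to1$ and
\[
\|w_k\|^2\|\bar h_k\|^2\to1+\frac{k-2}{(k-1)^2}\bigl(k^{t/2}-k^{-t/2}\bigr)^2 .
\]
As $k\to\infty$, the right side is $1+(1+o(1))k^{t-1}$. The limit of $G_k$ is therefore $(\frac12+o(1))k^{-L/(L+1)}$.
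\eproof

\end{document}
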